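\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\KL{\mathrm{KL}}

\begin{document}

\title{Local Uncertainty Sampling without a Pilot Sample:\\
Sharp Finite-Sample Guarantees for Arbitrary Multi-Class Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a dataset is too large to fit, one fits a subsample and asks how few points suffice for a prescribed accuracy. For multi-class logistic regression, Han, Tan, Yang and Zhang showed that local uncertainty sampling is as accurate as a uniform subsample of size $n/\gamma$ while accepting only $nB$ points, for an explicit $B\le1/\gamma$. Their theorem is asymptotic, concerns a correct model of fixed dimension, and requires the true class probabilities or a consistent pilot estimate. We give a sequential version that needs no pilot sample, and we prove the guarantee at every sample size for arbitrary models, including sparse and nonparametric ones. For a correct model with $M$ elements and $\gamma\ge2$, a Hellinger-type risk is at most $\gamma\log M/n$, and the expected subsample size is at most $(\sqrt{nB}+2\sqrt{\log M})^2$. No scheme that forgets the rejected points can improve one of the two leading constants while keeping the other. In fixed dimension we recover the original variance bound. A weighted variant remains valid under misspecification for any number of classes.
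\end{abstract}

\section{Introduction}

Fitting a classifier to every point of a very large dataset is often too expensive. A standard response is to accept each point with some probability and to fit the model to the accepted points. Uniform acceptance is wasteful when most labels are easy to predict, because a predictable label carries little information. One would like to discard most such points and still know how much accuracy is retained.

For binary logistic regression, Fithian and Hastie \cite{FH} achieved this with local case-control sampling, which favors the points that a pilot estimate predicts badly. Han, Tan, Yang and Zhang \cite{HTYZ} developed the multi-class method, \emph{local uncertainty sampling} (LUS). Their main theorem says that, for any $\gamma\ge1$, LUS has asymptotic variance at most $\gamma$ times that of the full-sample estimator. It accepts a fraction $B\le1/\gamma$ of the data, and $B$ is much smaller than $1/\gamma$ when the labels are predictable.

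The theorem holds for a smooth, correctly specified model whose dimension is fixed as $n\to\infty$. Its acceptance probabilities are computed from the true class probabilities or from an independent consistent pilot estimate. It therefore does not cover a large model, for which an accurate pilot may cost more points than the subsample itself. It also comes with no lower bound, and the estimator is biased under misspecification when there are more than two classes. Recursively updated pilots, online learning under a budget and high-dimensional models are all left in \cite{HTYZ} as future work.

Much of the later literature optimizes asymptotic variances in fixed dimension. This includes optimal probabilities for weighted estimators \cite{WZM,YW,SCY,IAJ} and the efficiency theory of the sampled conditional likelihood \cite{WK}. There are asymptotic extensions to sparse rare-events models \cite{WWZZ} and to kernel methods \cite{VS}. Among finite-sample results, the closest we know is that of Mineiro and Karampatziakis \cite{MK}, who obtain excess risk bounds of order $n^{-1/2}$ for bounded losses and a given first-stage predictor. Other work approximates a regularized linear classification loss \cite{AMOP}, or selects points before their labels are seen \cite{KMT,FN}. Su and Wang \cite{SW} reach full efficiency in fixed dimension by using the gradient of the full-data loss, so their estimator depends on the rejected points too. We know of no result that gives the LUS trade-off for general models, or that shows its constants to be minimax optimal.

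In this paper we run LUS sequentially. We keep a posterior distribution built from the accepted points, and we choose the pilot so that it agrees with the posterior prediction \emph{conditionally on acceptance}. The paper makes the following contributions.
\begin{itemize}
\item We strengthen the variance inequality of \cite{HTYZ} to an inequality between divergences that holds however wrong the pilot is (Theorem~\ref{thm:global}).
\item We bound the risk and the subsample size for every $n$, every number of classes and every model, with no pilot sample and no regularity conditions (Theorem~\ref{thm:main}). In fixed dimension, the same subsample attains the variance and the size of LUS with known class probabilities (Theorem~\ref{thm:clt}).
\item We prove a lower bound that matches both leading constants (Theorem~\ref{thm:lower}).
\item We remove the bias under misspecification for any number of classes, both asymptotically (Proposition~\ref{prop:weighted}) and for arbitrary finite data sequences (Theorem~\ref{thm:agnostic}).
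\end{itemize}

Several ingredients are borrowed. The map from class probabilities to acceptance probabilities and the corrected likelihood are those of \cite{HTYZ}. The telescoping and averaging of Bayes predictions follow Barron \cite{Barron} and Yang and Barron \cite{YB}. Filtering a stream by means of a posterior goes back to query by committee \cite{FSST}. The lower bound combines a strong-converse argument \cite{Wolfowitz} with a tilt of the covariate distribution familiar from case-control theory \cite{PP}. Theorem~\ref{thm:agnostic} builds on the aggregating algorithm \cite{Vovk} and on importance-weighted prediction \cite{CLS}.

\section{Preliminaries of Local Uncertainty Sampling}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent draws from a distribution $\D$, with labels in $\{1,\ldots,K\}$. Write $p(x)$ for the vector of true class probabilities. A multi-class logistic model is a family
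\[
p_k(x,\Theta)=\frac{e^{f_k(x,\Theta)}}{\sum_{k'=1}^K e^{f_{k'}(x,\Theta)}},\qquad f_K=0 .
\]
Unless stated otherwise, $\Theta$ ranges over an arbitrary measurable space and the logits $f_k$ are only assumed to be measurable.

Suppose that a point with label $k$ is accepted with probability $a_k>0$. If its label has distribution $r$, then given acceptance the label has distribution $T_ar$, where
\[
(T_ar)_k=\frac{a_kr_k}{\sum_{k'}a_{k'}r_{k'}}.
\]
Given acceptance vectors $a_i$ and acceptance indicators $z_i$, the estimator of \cite{HTYZ} is
\begin{equation}\label{eq:mle}
\hat\Theta=\arg\max_\Theta\sum_{i=1}^n z_i\log\big(T_{a_i}p(x_i,\Theta)\big)_{y_i}.
\end{equation}

Fix $\gamma>1$; at $\gamma=1$, LUS accepts every point. Call class $k$ \emph{dominant} in a probability vector $r$ if $r_k>1/2$, and put
\[
q=q(r)=\max\{1/2,r_1,\ldots,r_K\},\qquad b=\min(\gamma,2q),\qquad \alpha=\frac{b(1-q)}{b-q}.
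\]
The LUS acceptance vector $\ell(r)$ is
\begin{equation}\label{eq:lus}
\ell_k(r)=\begin{cases}\alpha/\gamma&\text{if $k$ is dominant in $r$},\\ b/\gamma&\text{otherwise}.\end{cases}
\end{equation}
We have $\alpha\le1\le b\le2$ and $\alpha q+b(1-q)=\alpha b$. A label drawn from $r$ is therefore accepted with probability
\[
B_\gamma(q)=\frac{\alpha b}{\gamma}=
\begin{cases}4q(1-q)/\gamma&\text{if }\gamma\ge2q,\\ \gamma(1-q)/(\gamma-q)&\text{if }\gamma<2q.\end{cases}
\]
Throughout, $B=\E\,B_\gamma(q(p(x)))$.

Theorem 4.2 of \cite{HTYZ} considers a smooth, correct model of fixed dimension and the choice $a_i=\ell(p(x_i))$. It states that the asymptotic variances of $\hat\Theta$ and of the full-sample maximum likelihood estimator, and the expected subsample size $nB$, satisfy
\begin{equation}\label{eq:source}
\V_{LUS}\preceq\gamma\V_{full},\qquad nB\le n/\gamma .
\end{equation}

A general model has no asymptotic variance, so we measure the error in the class probabilities, using
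\[
\Delta(p,r)=\sum_{k=1}^K\frac{(p_k-r_k)^2}{2\max(p_k,r_k)}\qquad(0/0=0).
\]
This divergence is equivalent to the squared Hellinger distance $h^2(p,r)=\sum_k(\sqrt{p_k}-\sqrt{r_k})^2$, since $h^2/2\le\Delta\le2h^2$. It agrees with the Kullback--Leibler divergence $\KL(p\|r)$ to second order at $p=r$, so locally it is the excess logarithmic loss, with the same constant. It is jointly convex, because
\begin{equation}\label{eq:phi}
\Delta(p,r)=\sum_kr_k\varphi(p_k/r_k),\qquad
\varphi(u)=\frac{(u-1)^2}{2\max(u,1)},\qquad \varphi''(u)=\min(1,u^{-3}).
\end{equation}
The \emph{risk} of an estimate $\hat p$ is $\E\,\Delta(p(x),\hat p(x))$, where $x$ is a new draw from $\D$.

\section{Estimation by Sequential Subsampling}\label{sec:method}

Let $\Pi_1=\Pi$ be a prior on $\Theta$. For $i=1,\ldots,n$, the method has two steps.
\begin{enumerate}
\item[(1)] Form a pilot $r_i(\cdot)$ from $\Pi_i$, set $a_i=\ell(r_i(x_i))$, and draw $z_i\sim\mathrm{Bernoulli}(a_{i,y_i})$.
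\item[(2)] If $z_i=1$, let $\Pi_{i+1}(d\Theta)\propto(T_{a_i}p(x_i,\Theta))_{y_i}\,\Pi_i(d\Theta)$. Otherwise forget the point and let $\Pi_{i+1}=\Pi_i$.
\end{enumerate}
The subsample size is $N=\sum_iz_i$, and the estimate is $\hat p=n^{-1}\sum_ir_i$.

The posterior learns to predict the labels of accepted points, and those labels depend on the pilot. We therefore require $r=r_i(x)$ to satisfy
\begin{equation}\label{eq:self}
T_{\ell(r)}\,r=\int T_{\ell(r)}\,p(x,\Theta)\,\Pi_i(d\Theta).
\end{equation}
Whatever the value of $K$, this reduces to one scalar equation.

\begin{lem}\label{lem:pilot}
Write $P=p(x,\Theta)$ and $\bar p=\int P\,d\Pi_i$. If $\bar p$ has no dominant class, then $r=\bar p$ satisfies \eqref{eq:self}. If class $j$ is dominant in $\bar p$, then the equation
\begin{equation}\label{eq:root}
\int\frac{\alpha P_j}{\alpha P_j+b(1-P_j)}\,d\Pi_i=\frac qb,
\end{equation}
in which $\alpha$ and $b$ are functions of $q$, has a unique root $q\in(1/2,1)$. At this root, the probability vector with
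\begin{equation}\label{eq:pilot}
r_k\propto\int\frac{P_k}{\alpha P_j+b(1-P_j)}\,d\Pi_i
\end{equation}
has $r_j=q$ and satisfies \eqref{eq:self}.
\end{lem}

\section{Finite-Sample and Asymptotic Analysis}

This section states the guarantees of the method. The proofs are collected in Appendix~\ref{app}.

\subsection{A Global Information Inequality}

The information that one scanned point contributes to the corrected likelihood is
\begin{equation}\label{eq:KLa}
\KL_a(p\|r)=\sum_ka_kp_k\log\frac{(T_ap)_k}{(T_ar)_k}
=\min_{c>0}\sum_ka_k\Big\{p_k\log\frac{p_k}{cr_k}-p_k+cr_k\Big\}.
\end{equation}
The minimum is attained at $c=\sum_ka_kp_k/\sum_ka_kr_k$, and each term in braces is nonnegative. Uniform sampling at rate $1/\gamma$ gives $\KL(p\|r)/\gamma$.

\begin{thm}[Information Retained by LUS]\label{thm:global}
For every probability vector $p$ and every probability vector $r$ with positive entries,
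\[
\gamma\,\KL_{\ell(r)}(p\|r)\ \ge\ \Delta(p,r).
\]
\end{thm}

Expanding both sides to second order at $p=r$ gives
\[
\gamma\min_c\sum_k\ell_k(r)r_k(u_k-c)^2\ \ge\ \min_c\sum_kr_k(u_k-c)^2\qquad(u\in\R^K).
\]
This is the matrix inequality $\gamma\mathbf S\succeq\mathbf S_{full}$ from which \cite{HTYZ} obtains the variance bound in \eqref{eq:source}. Theorem~\ref{thm:global} keeps the constant $\gamma$ when the pilot $r$ is far from the truth $p$. Thus a bad pilot collects evidence against itself at a rate of at least $1/\gamma$ times its error.

\subsection{Risk and Subsample Size}

Define
\begin{equation}\label{eq:Rn}
R_n=\inf_Q\Big\{\gamma\,\KL(Q\|\Pi)+2n\int\E\,\KL\big(p(x)\,\|\,p(x,\Theta)\big)\,Q(d\Theta)\Big\},
\qquad
\kappa^2=\frac{2R_n}{\min(\gamma/2,\gamma-1)},
\end{equation}
where the infimum is over probability distributions $Q$ on the parameter space.

\begin{thm}[Finite-Sample Guarantee]\label{thm:main}
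For every distribution $\D$, model, prior, $K\ge2$, $n\ge1$ and $\gamma>1$, the method of Section~\ref{sec:method} satisfies
\begin{equation}\label{eq:risk}
\E\,\Delta(p(x),\hat p(x))\le\frac1n\sum_{i=1}^n\E\,\Delta(p(x_i),r_i(x_i))\le\frac{R_n}{n}
\end{equation}
and
\begin{equation}\label{eq:size}
\sqrt{\E N}\le\sqrt{nB}+\kappa,\qquad \E|N-nB|\le(1+\kappa)\big(2\sqrt{nB}+\kappa\big).
\end{equation}
\end{thm}

Apart from the factor $2$ on the approximation term, $R_n/n$ is the classical bound \cite{Barron,YB} on the Kullback--Leibler risk of a Bayes mixture given $n/\gamma$ independent observations. By \eqref{eq:size}, the method uses $(1+o_p(1))nB$ points whenever $1+\kappa^2=o(nB)$. This count includes every point spent on learning the pilot. The parameters $\gamma$ and $K$ may depend on $n$, and the class probabilities may be arbitrarily close to $0$ or $1$.

\begin{cor}\label{cor:cover}
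Let $\gamma\ge2$ and let $\Pi$ be uniform on $M$ logit functions, one of which is within $\epsilon\ge0$ of the true logits, uniformly in $x$ and $k$. Then
\[
\E\,\Delta(p(x),\hat p(x))\le\frac{\gamma\log M}{n}+\epsilon^2,\qquad
\sqrt{\E N}\le\sqrt{nB}+2\sqrt{\log M+n\epsilon^2/\gamma}.
\]
\end{cor}

For example, consider a linear model with $D$ coefficients, of which at most $s$ are nonzero and each has absolute value at most $A$, and let $\|x\|_\infty\le1$. A grid of spacing $1/(s\sqrt n)$ gives $\epsilon=n^{-1/2}$ and $\log M\le s\log(D(1+2As\sqrt n))$. No eigenvalue condition on the covariates is needed. For fixed $K$ and logits in a $\beta$-H\"older ball on $[0,1]^d$, one can take $\log M=O(\epsilon^{-d/\beta})$, which gives the usual rate $(n/\gamma)^{-2\beta/(2\beta+d)}$.

\subsection{Asymptotic Distribution}

Call the model \emph{smooth} if the parameter space is a compact subset of $\R^D$ and the first three derivatives of each $f_k$ in $\Theta$ are bounded, uniformly in $x$ and over the convex hull of the parameter space.

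\begin{thm}[Asymptotic Normality]\label{thm:clt}
Fix $\gamma>1$ and a smooth model. Suppose that $p(x)=p(x,\Theta^0)$ almost surely for a unique $\Theta^0$, which is an interior point with nonsingular Fisher information. Suppose that $\Pi$ has a density bounded away from zero near $\Theta^0$. Then $R_n\le\frac12\gamma D\log n+O(1)$ and $N/n\xrightarrow{p}B$. Moreover, the estimator \eqref{eq:mle}, computed from the sequential subsample, satisfies
\[
\sqrt n(\hat\Theta-\Theta^0)\xrightarrow{d}\mathcal N(0,\V_{LUS}),\qquad \V_{LUS}\preceq\gamma\V_{full}.
\]
\end{thm}

Both parts of \eqref{eq:source} are thus recovered, without the true probabilities or an independent pilot sample.

\subsection{Optimality of the Sampling Strategy}

A \emph{sequential scheme} accepts $(x_i,y_i)$ with probability $a_i(x_i,y_i)$, where the function $a_i$ may depend on the points accepted so far, their indices, and independent randomness. Its output is an arbitrary function of the same information after step $n$. This class contains our method, and every independent sampling design computed from a uniform pilot sample that is counted in $N$. It excludes methods that retain summaries of the rejected points.

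\begin{thm}[Sharpness of Both Constants]\label{thm:lower}
Fix $K\ge2$, $\gamma>1$, $q\in[1/2,1)$, and $c_1,c_2\in(0,1]$ with $c_1c_2<1$. For all large $n$ there is a family of $M=M_n$ distributions, each following a linear logistic model with one relevant feature, with the following properties. All remainders are uniform over the family.
\begin{enumerate}
\item[(1)] With the uniform prior, the method of Section~\ref{sec:method} has $N=(1+o_p(1))\,nB_\gamma(q)$ and risk at most $\gamma\log M/n$.
\item[(2)] No sequential scheme has both $N\le(c_1+o_p(1))\,nB_\gamma(q)$ and risk at most $(c_2+o(1))\,\gamma\log M/n$.
\end{enumerate}
\end{thm}

Hence $B_\gamma(q)$, in both of its regimes, is the exact fraction needed for a guarantee that holds for all models. The theorem does not rule out savings in a particular model.

\subsection{Misspecified Models}

Theorem~\ref{thm:main} holds for misspecified models, but it does not compare $\hat p$ with the best element of the model with leading constant one. Inverse probability weights allow such a comparison. First consider, on the same subsample,
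\[
\hat\Theta_W=\arg\max_\Theta\sum_{i=1}^n\frac{z_i}{a_{i,y_i}}\log p_{y_i}(x_i,\Theta).
\]

\begin{prop}\label{prop:weighted}
Fix $\gamma>1$, $K\ge2$ and a smooth model with bounded logits. Suppose that $\E\log p_y(x,\Theta)$ has a unique maximizer $\Theta^*$, which is an interior point with nonsingular Hessian. Then $\hat\Theta_W-\Theta^*=O_p(n^{-1/2})$. If the conditions of Theorem~\ref{thm:clt} also hold, then $\sqrt n(\hat\Theta_W-\Theta^*)$ is asymptotically normal with mean zero and variance $\V_W\preceq\gamma\V_{full}$.
\end{prop}

Consistency of weighted estimators is well known, and the variance statement for $K=\gamma=2$ with a consistent pilot is Corollary 2 of \cite{SCY}. The proposition shows that weighting preserves the bound \eqref{eq:source} for all $K$ and $\gamma$.

For a finite-sample statement, let $\gamma\ge2$ and $n\ge2$, and put
\[
\tilde p_k(x,\Theta)=\Big(1-\frac1n\Big)p_k(x,\Theta)+\frac1{nK},\qquad
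\tau=\frac1{\log_2(2n)},\qquad w_k(r)=\frac{\tau}{\gamma\,\ell_k(r)} .
\]
The \emph{weighted variant} of the method replaces \eqref{eq:self} by
\begin{equation}\label{eq:selfw}
\int\big(\tilde p_k(x,\Theta)/r_k\big)^{w_k(r)}\,\Pi_i(d\Theta)\le1\qquad(k=1,\ldots,K).
\end{equation}
It accepts points as before, and on acceptance it multiplies $\Pi_i$ by $\tilde p_{y_i}(x_i,\Theta)^{w_{y_i}(r_i(x_i))}$ and renormalizes.

\begin{thm}[Arbitrary Data]\label{thm:agnostic}
A probability vector satisfying \eqref{eq:selfw} always exists. For any model, any fixed sequence $(x_i,y_i)_{i\le n}$ and any distribution $Q$, let
\[
U=\int\sum_{i=1}^n\log\frac1{p_{y_i}(x_i,\Theta)}\,Q(d\Theta)+\gamma\log_2(2n)\,\KL(Q\|\Pi)+2 .
\]
Then the weighted variant satisfies
\[
\E\sum_{i=1}^n\log\frac1{r_{i,y_i}(x_i)}\le U,\qquad \E N\le\frac{2U}{\gamma}.
\]
\end{thm}

For independent data and a model with $M$ elements, convexity then shows that the expected logarithmic loss of $\hat p$ exceeds that of the best element by at most $(\gamma\log_2(2n)\log M+2)/n$. Compared with Theorem~\ref{thm:main}, this loses a logarithmic factor, and the subsample size is controlled by the loss in place of $B$.

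\section{Sequential Local Uncertainty Sampling Algorithm}

Algorithm~\ref{alg} summarizes the method of Section~\ref{sec:method}. The posterior changes only at accepted points, and \eqref{eq:root} can be solved by bisection.

\begin{algorithm}[ht]
\caption{Sequential LUS.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\gamma>1$ and a prior $\Pi_1$.
\FOR{$i=1,\ldots,n$}
\STATE Compute $r=\int p(x_i,\Theta)\,\Pi_i(d\Theta)$.
\STATE If $r$ has a dominant class, solve \eqref{eq:root} and replace $r$ by \eqref{eq:pilot}.
\STATE Set $a_i=\ell(r)$ and draw $z_i\sim\mathrm{Bernoulli}(a_{i,y_i})$.
\STATE Set $\Pi_{i+1}(d\Theta)\propto\{(T_{a_i}p(x_i,\Theta))_{y_i}\}^{z_i}\,\Pi_i(d\Theta)$.
\ENDFOR
\STATE Return the accepted points with their indices and acceptance vectors, which determine $\hat p$.
\end{algorithmic}
\end{algorithm}

The posterior integrals can be expensive, and we make no claim about their cost in general. For linear logits $f_k=\theta_k^\top x$, gradient descent gives a version with $O(Kd)$ operations per point, where $x\in\R^d$. Start at $\Theta_1=0$ and use the pilot $r_i=p(\cdot,\Theta_i)$. At the $t$-th accepted point, take a gradient step of size $A/\sqrt t$ on the loss $-\log(T_{a_i}p(x_i,\Theta))_{y_i}$, and project onto the ball $\|\Theta\|_2\le A$.

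\begin{prop}\label{prop:sgd}
Suppose that the linear model is correct, $\|x\|_2\le1$, $\|\Theta^0\|_2\le A$ and $\gamma\ge2$. With $q=q(p(x))$, the gradient version satisfies
\[
\E\,\Delta(p(x),\hat p(x))\le16A\sqrt{\frac{\E\,q(1-q)}{n/\gamma}}+\frac{64A^2}{n/\gamma}.
\]
Moreover, $N/(nB)\xrightarrow{p}1$ whenever $nB/(1+A^2)\to\infty$.
\end{prop}

The bound has no explicit dependence on $d$ or $K$. It has the form of the optimistic rates of \cite{SST} for $n/\gamma$ independent observations.

\section{Conclusion}

The trade-off of local uncertainty sampling does not depend on a fixed dimension, a large-sample limit or a pilot sample. It follows from a global information inequality, it holds for arbitrary models, and its constants are minimax optimal among schemes that forget the rejected points. Weighting extends the method to misspecified models with any number of classes.

Our results are theoretical, and we have not evaluated the algorithms numerically. The sharp finite-sample bound is for the divergence $\Delta$, and we do not claim it for the Kullback--Leibler risk. Two questions remain: whether the logarithmic factor in Theorem~\ref{thm:agnostic} can be reduced, and whether the sparse rate can be attained in polynomial time under standard design conditions.

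\begin{thebibliography}{99}
\bibitem{FH} W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Annals of Statistics}, 42(5):1693--1724, 2014.
\bibitem{HTYZ} L. Han, K. M. Tan, T. Yang, and T. Zhang. Local uncertainty sampling for large-scale multiclass logistic regression. \emph{Annals of Statistics}, 48(3):1770--1788, 2020. Numbering follows arXiv:1604.08098.
\bibitem{WZM} H. Wang, R. Zhu, and P. Ma. Optimal subsampling for large sample logistic regression. \emph{Journal of the American Statistical Association}, 113:829--844, 2018.
\bibitem{YW} Y. Yao and H. Wang. Optimal subsampling for softmax regression. \emph{Statistical Papers}, 60, 2019.
\bibitem{SCY} X. Shen, K. Chen, and W. Yu. Surprise sampling: improving and extending the local case-control sampling. arXiv:2007.02633, 2020.
\bibitem{IAJ} H. Imberg, M. Axelson-Fisk, and J. Jonasson. Optimal subsampling designs. arXiv:2304.03019, 2023.
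\bibitem{WK} H. Wang and J. K. Kim. Maximum sampled conditional likelihood for informative subsampling. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{WWZZ} J. Wang, H. Wang, Q. Zhang, and H. H. Zhang. Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597, 2026.
\bibitem{VS} E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.
\bibitem{MK} P. Mineiro and N. Karampatziakis. Loss-proportional subsampling for subsequent ERM. arXiv:1306.1840, 2013.
\bibitem{AMOP} M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
\bibitem{KMT} G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563, 2023.
\bibitem{FN} L. Fu and Y. Ning. Active estimation and inference for logistic regression with imbalanced data. arXiv:2612.39416, 2026.
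\bibitem{SW} M. Su and R. Wang. Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446, 2024.
\bibitem{Barron} A. R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, pages 85--91. Springer, 1987.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5):1564--1599, 1999.
\bibitem{FSST} Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. \emph{Machine Learning}, 28:133--168, 1997.
\bibitem{Wolfowitz} J. Wolfowitz. The coding of messages subject to chance errors. \emph{Illinois Journal of Mathematics}, 1:591--606, 1957.
\bibitem{PP} R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. \emph{Biometrika}, 66:403--411, 1979.
\bibitem{Vovk} V. Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56:153--173, 1998.
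\bibitem{CLS} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51:2152--2162, 2005.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems}, 2010.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{International Conference on Machine Learning}, 2003.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

The bounds on the subsample size rest on the following continuity property of \eqref{eq:lus}.

\begin{lem}\label{lem:lip}
Let $L^2=1/\min(\gamma/2,\gamma-1)$. For all probability vectors $p,r$ and all $k$,
\[
\big(\sqrt{\ell_k(p)}-\sqrt{\ell_k(r)}\big)^2\le L^2h^2(p,r)\le2L^2\Delta(p,r).
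\]
\end{lem}

\begin{proof}
Let $v_0=2^{-1/2}$ and $v(r)=\sqrt{1-q(r)}$. Then $v(r)$ is the minimum of $v_0$ and the numbers $(\sum_{k\ne j}r_k)^{1/2}$, so $|v(p)-v(r)|\le h(p,r)$. We have $\sqrt{\ell_k(r)}=F_1(v(r))$ if $k$ is dominant, and $\sqrt{\ell_k(r)}=F_2(v(r))$ otherwise, where
\[
F_1(v)=\max\Big\{v\sqrt{2/\gamma},\ \frac{v}{\sqrt{\gamma-1+v^2}}\Big\},\qquad
F_2(v)=\min\Big\{1,\sqrt{2(1-v^2)/\gamma}\Big\}.
\]
Differentiating each branch shows that both functions are $L$-Lipschitz on $[0,v_0]$. Also $F_1(v_0)=F_2(v_0)=\gamma^{-1/2}$, so both formulas apply to a vector with no dominant class. This proves the claim unless $k$ is dominant in one vector, say $p$, and some $j\ne k$ is dominant in $r$.

In that case,
\[
\big|\sqrt{\ell_k(p)}-\sqrt{\ell_k(r)}\big|\le L\{(v_0-v(p))+(v_0-v(r))\}.
\]
By concavity, $\sqrt{1-v^2}-v\ge1-v/v_0$ on $[0,v_0]$. Hence $\sqrt{p_k}-\sqrt{p_j}\ge1-v(p)/v_0$, and likewise $\sqrt{r_j}-\sqrt{r_k}\ge1-v(r)/v_0$. Taking the inner product of $\sqrt p-\sqrt r$ with the unit vector $v_0(e_k-e_j)$ gives $h(p,r)\ge(v_0-v(p))+(v_0-v(r))$.
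\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}

\begin{proof}
If $\bar p$ has no dominant class, then $\ell(\bar p)$ is constant and $T_{\ell(\bar p)}$ is the identity.

Suppose that $\bar p_j>1/2$. As $q$ increases from $1/2$ to $1$, the ratio $\alpha/b=(1-q)/(b-q)$ decreases continuously and strictly from $1$ to $0$. Since $0<P_j<1$, the left side of \eqref{eq:root} decreases continuously and strictly from $\bar p_j$ to $0$. The right side is $\max(1/2,q/\gamma)$, which is continuous, nondecreasing and equal to $1/2$ at $q=1/2$. So there is a unique root.

Let $a_j=\alpha/\gamma$ and $a_k=b/\gamma$ for $k\ne j$. Definition \eqref{eq:pilot} gives $T_ar=\int T_aP\,d\Pi_i$. By \eqref{eq:root}, its $j$-th coordinate reads
\[
\frac{\alpha r_j}{\alpha r_j+b(1-r_j)}=\frac qb=\frac{\alpha q}{\alpha q+b(1-q)}.
\]
Thus $r_j=q$ and $\ell(r)=a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

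\begin{proof}
By \eqref{eq:phi}, $\varphi''(u)\le1/u$. Hence $\psi(u)=u\log u-u+1-\varphi(u)$ is convex, and $\psi(1)=0$. By Jensen's inequality, $\KL(p\|r)-\Delta(p,r)=\sum_kr_k\psi(p_k/r_k)$ is nonnegative and does not increase when classes are merged. If $r$ has no dominant class, then $\gamma\KL_{\ell(r)}=\KL$ and the theorem follows. So assume $r_j=q>1/2$, and put $u=p_j$.

\medskip\noindent
(1) \emph{Reduction to two classes.}
Let $\KL^\circ$ and $\Delta^\circ$ be the divergences between $(u,1-u)$ and $(q,1-q)$. Let $Z(u)=\alpha u+b(1-u)$ and
\[
G(u)=\alpha u\log\frac uq+b(1-u)\log\frac{1-u}{1-q}-Z(u)\log\frac{Z(u)}{Z(q)}.
\]
By the first expression in \eqref{eq:KLa}, the bound $b\ge1$ and the merging property,
\[
\gamma\KL_{\ell(r)}(p\|r)=G(u)+b\{\KL(p\|r)-\KL^\circ\}\ge G(u)+\Delta(p,r)-\Delta^\circ .
\]
It remains to show that $G(u)\ge\Delta^\circ$. By continuity we may take $0<u<1$. Direct differentiation gives $G(q)=G'(q)=0$ and
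\begin{equation}\label{eq:G2}
G''(u)=\frac{\alpha b}{u(1-u)Z(u)}
=\frac1{u(1-u)}\Big\{1+\Big(1-\frac1b\Big)\frac{q-u}{1-q}\Big\}^{-1}.
\end{equation}

\medskip\noindent
(2) \emph{The case $u\ge q$.}
On $[q,1)$ the expression in braces lies in $(0,1]$. So $G''$ is at least the second derivative $1/(u(1-u))$ of $\KL^\circ$, and $G(u)\ge\KL^\circ\ge\Delta^\circ$.

\medskip\noindent
(3) \emph{The case $u<q$.}
Regard $b\in[1,2q]$ as a free parameter, with $\alpha=b(1-q)/(b-q)$. By \eqref{eq:G2}, $G(u)=\int_u^q(t-u)G''(t)\,dt$ decreases in $b$. It therefore suffices to treat $b=2q$, for which $\alpha=2(1-q)$.

Let $W=u(1-q)+q(1-u)$. Then $G(u)$ is $2W$ times the Kullback--Leibler divergence between the Bernoulli distributions with means $u(1-q)/W$ and $1/2$. These means differ by $(q-u)/(2W)$, so Pinsker's inequality gives $G(u)\ge(q-u)^2/W$. On the other hand, $\Delta^\circ=(q-u)^2/H$, where $H=2q(1-u)/(q+1-u)\le1$ is the harmonic mean of $q$ and $1-u$. Since $H-W=(q-u)(1-H)\ge0$, we obtain $G(u)\ge\Delta^\circ$.
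\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $\Delta_i=\Delta(p(x_i),r_i(x_i))$ and $R=\sum_i\E\Delta_i$. For a positive probability vector $r$, put
\[
\lambda_i(r)=z_i\log\frac{(T_{a_i}p(x_i))_{y_i}}{(T_{a_i}r)_{y_i}}.
\]
Steps (1) and (2) hold for any positive pilots $r_i(\cdot)$ determined by the first $i-1$ steps.

\medskip\noindent
(1) \emph{Risk.}
The first inequality in \eqref{eq:risk} follows from the convexity of $\Delta$ and the independence of $x_i$ and $r_i(\cdot)$. Given the past and $x_i$, the event $\{z_i=1,y_i=k\}$ has probability $a_{i,k}p_k(x_i)$. If $r$ is determined by the past and $x_i$, then $\lambda_i(r)$ has conditional mean $\KL_{a_i}(p(x_i)\|r)$. Its negative part has mean at most $\E e^{-\lambda_i(r)}\le1$, which justifies the expectations and the use of Fubini's theorem below. By Theorem~\ref{thm:global},
\begin{equation}\label{eq:reduction}
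R\le\gamma\,\E\sum_i\lambda_i(r_i(x_i)).
\end{equation}

\medskip\noindent
(2) \emph{Subsample size.}
Let $S=\sum_ia_{i,y_i}$, $S^0=\sum_i\ell_{y_i}(p(x_i))$ and $\kappa_0^2=2L^2R$. Then $\E S=\E N$ and $\E S^0=nB$. By the triangle inequality in $\R^n$ and Lemma~\ref{lem:lip},
\begin{equation}\label{eq:close}
\E\big(\sqrt S-\sqrt{S^0}\big)^2\le\E\sum_i\Big(\sqrt{a_{i,y_i}}-\sqrt{\ell_{y_i}(p(x_i))}\Big)^2\le\kappa_0^2 .
\end{equation}
Minkowski's inequality gives $\sqrt{\E N}\le\sqrt{nB}+\kappa_0$, and the Cauchy--Schwarz inequality gives $\E|S-S^0|\le\kappa_0(\sqrt{\E N}+\sqrt{nB})$. The martingale $N-S$ has variance at most $\E N$. The sum $S^0$ of independent variables in $[0,1]$ has variance at most $nB$. Therefore $\E|N-nB|\le(1+\kappa_0)(\sqrt{\E N}+\sqrt{nB})$, and \eqref{eq:size} holds with $\kappa_0$ in place of $\kappa$.

\medskip\noindent
(3) \emph{The bound $R\le R_n$.}
By \eqref{eq:self}, the normalizing constant of the update at an accepted point is $(T_{a_i}r_i(x_i))_{y_i}$. These constants telescope:
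\[
\prod_{i:z_i=1}(T_{a_i}r_i(x_i))_{y_i}=\int\prod_{i:z_i=1}(T_{a_i}p(x_i,\Theta))_{y_i}\,\Pi(d\Theta).
\]
Jensen's inequality, in the form
\begin{equation}\label{eq:jensen}
\log\int e^g\,d\Pi\ge\int g\,dQ-\KL(Q\|\Pi),
\end{equation}
now gives
\[
\sum_i\lambda_i(r_i(x_i))\le\KL(Q\|\Pi)+\int\sum_i\lambda_i(p(x_i,\Theta))\,Q(d\Theta).
\]
Taking $c=1$ in \eqref{eq:KLa} and using $a_{i,k}\le2/\gamma$, we get
\[
\E\,\lambda_i(p(x_i,\Theta))\le\frac2\gamma\,\E\,\KL(p(x)\|p(x,\Theta)).
\]
Together with \eqref{eq:reduction}, this yields $R\le R_n$ and hence $\kappa_0\le\kappa$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cover}}

\begin{proof}
If the logits of $r$ exceed those of $p$ by $u_k\in[-\epsilon,\epsilon]$, then Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\KL(p\|r)=\log\sum_kp_ke^{u_k}-\sum_kp_ku_k\le\epsilon^2/2.
\end{equation}
A point mass $Q$ in \eqref{eq:Rn} therefore gives $R_n\le\gamma\log M+n\epsilon^2$. For $\gamma\ge2$ we have $\kappa^2=4R_n/\gamma$.
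\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
Take $Q$ uniform on the ball of radius $n^{-1/2}$ around $\Theta^0$. Then $\KL(Q\|\Pi)\le\frac D2\log n+O(1)$, and the second term of \eqref{eq:Rn} is $O(1)$ by \eqref{eq:hoeff}. This bounds $R_n$, and \eqref{eq:size} gives $N/n\xrightarrow{p}B$. Let $a_i^0=\ell(p(x_i))$. By \eqref{eq:close} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cesaro}
\frac1n\sum_i\E\sum_kp_k(x_i)\,|a_{i,k}-a^0_{i,k}|\le\frac{2\kappa}{\sqrt n}\to0 .
\end{equation}

Define the matrix $I_x(a)$ by
\[
u^\top I_x(a)u=\min_c\sum_ka_kp_k(x)\big(u^\top\nabla f_k(x,\Theta^0)-c\big)^2 .
\]
This is the matrix $\nabla\mathbf S\nabla^\top$ of \cite{HTYZ}, so $\E I_x(\ell(p(x)))=\V_{LUS}^{-1}\succeq\V_{full}^{-1}/\gamma$ by the inequality displayed after Theorem~\ref{thm:global}. By smoothness, the gradients $\nabla f_k$ and the log-ratios $\log(p_k(x,\Theta)/p_k(x))$ are uniformly bounded. Hence $c$ can be restricted to a fixed compact set here, and to a fixed compact subset of $(0,\infty)$ in \eqref{eq:KLa}. Both $u^\top I_x(a)u$, for a unit vector $u$, and $\KL_a(p(x)\|p(x,\Theta))$ are then minima of linear functions of $(a_kp_k(x))_k$ with bounded coefficients. They are therefore uniformly Lipschitz for the distance $\sum_kp_k(x)|a_k-a_k'|$. By \eqref{eq:cesaro} and the law of large numbers,
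\begin{align}
\frac1n\sum_iI_{x_i}(a_i)&\xrightarrow{p}\V_{LUS}^{-1},\label{eq:info}\\
\frac1n\sum_i\KL_{a_i}(p(x_i)\|p(x_i,\Theta))&\xrightarrow{p}\Lambda(\Theta):=\E\,\KL_{\ell(p(x))}(p(x)\|p(x,\Theta)).\nonumber
\end{align}

The estimator minimizes $\Lambda_n(\Theta)=n^{-1}\sum_i\lambda_i(p(x_i,\Theta))$. The summands and their first three derivatives are bounded, whatever the values of $a_i$. The martingale law of large numbers gives $\Lambda_n(\Theta)\xrightarrow{p}\Lambda(\Theta)$, and the convergence is uniform by compactness and the common Lipschitz bound. The limit is continuous and nonnegative. It vanishes only at $\Theta^0$, because $\ell(p(x))$ has positive entries. Thus $\hat\Theta\xrightarrow{p}\Theta^0$.

Given the past and $x_i$, the gradient of the $i$-th summand at $\Theta^0$ has mean zero and covariance $I_{x_i}(a_i)$, and its Hessian has mean $I_{x_i}(a_i)$. By \eqref{eq:info}, $\nabla^2\Lambda_n(\Theta^0)\xrightarrow{p}\V_{LUS}^{-1}$. Bounded martingale differences whose averaged conditional covariances converge in probability to a constant matrix satisfy the central limit theorem with that covariance \cite[Corollary 3.1]{HH}. Hence $\sqrt n\,\nabla\Lambda_n(\Theta^0)\xrightarrow{d}\mathcal N(0,\V_{LUS}^{-1})$. Expanding $\nabla\Lambda_n(\hat\Theta)=0$ around $\Theta^0$, with the bound on third derivatives, completes the proof.
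\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
(1) \emph{The family.}
Fix a positive probability vector $p^0$ with $p^0_1=q$. Let $\rho=q/(b-q)\ge1$, $v_1=1$, and $v_k=-\rho$ for $k\ge2$. Put
\[
\bar v=\sum_kp_k^0v_k,\qquad \sigma^2=\sum_kp^0_k(v_k-\bar v)^2=q(1-q)(1+\rho)^2,\qquad W=(1-q)(\rho^2-1).
\]
Then $\sigma^2/\gamma=B_\gamma(q)+W$. Indeed, if $b=2q$, then $\rho=1$ and $\sigma^2=4q(1-q)$. If $b=\gamma$, then $B_\gamma(q)=(1-q)(1+\rho)$ and $\sigma^2/\gamma=(1-q)(1+\rho)\rho$. Since $c_1c_2<1$, we can therefore choose constants $c',c$ and $\zeta\in(0,1)$ with
\begin{equation}\label{eq:const}
c_1B_\gamma(q)+W<c'<c<\frac{(1-\zeta)\sigma^2}{c_2\gamma}.
\end{equation}

Let $\delta=n^{-1/4}$ and $M=\lceil e^{cn\delta^2/2}\rceil$. Under a reference distribution $\D_0$, let $x=(x^1,\ldots,x^M)$ be uniform on $\{\pm1\}^M$ and independent of $y\sim p^0$. For $m=1,\ldots,M$, let $\D_m$ have density $1+\delta g_m$ with respect to $\D_0$, where $g_m(x,y)=x^mv_y$. Under $\D_0$ the functions $g_m$ are centered and orthogonal, with $1\le|g_m|\le\rho$ and $\E_0(g_m^2-1)=W$. The class probabilities under $\D_m$ are
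\[
p^m_k(x)=p_k^0\,\frac{1+\delta x^mv_k}{1+\delta x^m\bar v}=p_k^0\{1+\delta x^m(v_k-\bar v)\}+O(\delta^2).
\]
Their logits are functions of $x^m\in\{\pm1\}$, and hence affine in $x^m$. For this family $B\to B_\gamma(q)$, $R_n\le\gamma\log M$ and $\kappa=O(n^{1/4})$. The first claim follows from Theorem~\ref{thm:main}.

\medskip\noindent
(2) \emph{An estimate is accurate for only a few members.}
For any function $\hat p$ with values in the probability simplex, let
\[
\mathcal L=\big\{m:\ \E_{x\sim\D_m}\Delta(p^m(x),\hat p(x))\le(1-\zeta)\sigma^2\delta^2/2\big\}.
\]
We show that $|\mathcal L|=O(1)$, uniformly in $\hat p$. Let $m\in\mathcal L$. Since the density of $\D_m$ is $1+O(\delta)$,
\[
\E_0\Delta(p^m,\hat p)\le(1-\zeta)\sigma^2\delta^2/2+O(\delta^3).
\]
The Cauchy--Schwarz inequality gives $\|p^m-\hat p\|_1^2\le4\Delta(p^m,\hat p)$, so $\E_0\|p^m-\hat p\|_1^2=O(\delta^2)$. For any numbers $u_k$, completing the square and using $\max(p^m_k,\hat p_k)\le p^m_k+|p^m_k-\hat p_k|$ gives
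\[
\Delta(p^m,\hat p)\ge\sum_ku_k(p^m_k-\hat p_k)-\frac12\sum_ku_k^2\big(p^m_k+|p^m_k-\hat p_k|\big).
\]
Take $u_k=\delta x^m(v_k-\bar v)$ and put $\phi(x)=\sum_k(v_k-\bar v)(\hat p_k(x)-p_k^0)$. Then
\[
\E_0\Delta(p^m,\hat p)\ge\sigma^2\delta^2/2-\delta\,\E_0[x^m\phi]-O(\delta^3).
\]
For large $n$, every $m\in\mathcal L$ thus has $\E_0[x^m\phi]\ge\zeta\sigma^2\delta/4$. If $\mathcal L$ is nonempty, then also $\E_0\phi^2=O(\delta^2)$. Bessel's inequality gives $|\mathcal L|=O(1)$.

\medskip\noindent
(3) \emph{Rejections are informative about only a few members.}
Consider a sequential scheme with $N\le(c_1+o_p(1))nB_\gamma(q)$, and form $\mathcal L$ from its output. Let $\F_i$ be its information after step $i$. Define the $\F_{i-1}$-measurable quantities
\[
\beta_i=\int a_i\,d\D_0,\qquad \omega_{im}=\frac{(\int a_ig_m\,d\D_0)^2}{1-\beta_i},
\]
with $\omega_{im}=0$ if $\beta_i=1$. The variance of $a_i$ under $\D_0$ is at most $\beta_i(1-\beta_i)$, so Bessel's inequality gives $\sum_m\omega_{im}\le\rho^2$.

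Let $t_m$ be the first $t\le n$ at which $\sum_{i\le t}\omega_{im}\ge n^{3/4}$, and let $t_m=n$ if there is none. At most $\rho^2n^{1/4}$ indices $m$ reach this threshold. Let $E_m$ be the event that $m$ reaches it or that $m\in\mathcal L$. Then $E_m\in\F_{t_m}$, and $\sum_m\P_0(E_m)=O(n^{1/4})$.

\medskip\noindent
(4) \emph{Change of measure.}
The log-likelihood ratio of $\P_m$ to $\P_0$ on $\F_{t_m}$ is $J_m=\sum_{i\le t_m}\log(1+\delta G_i)$, where
\[
G_i=\E_0[g_m(x_i,y_i)\mid\F_i]=
\begin{cases}g_m(x_i,y_i)&\text{if }z_i=1,\\ -(1-\beta_i)^{-1}\int a_ig_m\,d\D_0&\text{if }z_i=0.\end{cases}
\]
Here $|G_i|\le\rho$ and $\E_0[G_i\mid\F_{i-1}]=0$. Since $a_ig_m^2\le a_i+(g_m^2-1)$, we also have $\E_0[G_i^2\mid\F_{i-1}]\le\beta_i+W+\omega_{im}$. It follows that
\begin{align*}
\E_m[\log(1+\delta G_i)\mid\F_{i-1}]&=\E_0[(1+\delta G_i)\log(1+\delta G_i)\mid\F_{i-1}]\\
&\le\tfrac12\delta^2(\beta_i+W+\omega_{im})+O(\delta^3).
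\end{align*}
Under $\P_m$, the martingale part of $J_m$ has variance $O(n\delta^2)$, so it is $o_p(n\delta^2)$. Step $i$ is accepted with conditional probability $\beta_i+O(\delta)$, so $\sum_{i\le n}\beta_i=N+o_p(n)$. Finally, $\sum_{i\le t_m}\omega_{im}\le n^{3/4}+\rho^2$. Hence, uniformly in $m$,
\[
J_m\le\tfrac12n\delta^2\{c_1B_\gamma(q)+W+o_p(1)\},
\]
and $\P_m(J_m>c'n\delta^2/2)\to0$ by \eqref{eq:const}. Therefore
\[
\frac1M\sum_m\P_m(m\in\mathcal L)\le\frac1M\sum_m\P_m(E_m)\le o(1)+\frac{e^{c'n\delta^2/2}}{M}\sum_m\P_0(E_m)\to0 .
\]
The risk, averaged over $m$, is thus at least $(1-o(1))(1-\zeta)\sigma^2\delta^2/2$. Since $\gamma\log M/n\sim\gamma c\delta^2/2$, the last inequality in \eqref{eq:const} shows that it cannot be at most $(c_2+o(1))\gamma\log M/n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:weighted}}

\begin{proof}
By Lemma~\ref{lem:pilot}, $r_i(x)$ is a mixture of the vectors $p(x,\Theta)$. Its entries are therefore bounded away from $0$ and $1$. Since $\alpha\ge1-q$, the weights $z_i/a_{i,y_i}$ are bounded. They have mean one given the past and $(x_i,y_i)$.

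At each $\Theta$, the averaged criterion and its first two derivatives consequently differ from those of $\E\log p_y(x,\Theta)$ by averages of bounded martingale differences, which are $O_p(n^{-1/2})$. The compactness and Taylor arguments in the proof of Theorem~\ref{thm:clt} give $\hat\Theta_W-\Theta^*=O_p(n^{-1/2})$.

Now let the conditions of Theorem~\ref{thm:clt} hold. Put $s_k=\nabla\log p_k(x,\Theta^0)$ and $I=\E s_ys_y^\top=\V_{full}^{-1}$. By \eqref{eq:cesaro} and the martingale central limit theorem, the limit is normal with variance
\[
\V_W=I^{-1}\,\E\big[s_ys_y^\top/\ell_y(p(x))\big]\,I^{-1}.
\]
It suffices to show, for each $x$, that $\sum_kp_ks_ks_k^\top/(\gamma\ell_k(p))\preceq\sum_kp_ks_ks_k^\top$. Equality holds if no class is dominant. Otherwise let $p_j=q>1/2$, and write $s_j=(1-q)v$. The scores are centered, so given $y\ne j$ the score has mean $-qv$; let $\Sigma$ be its covariance. Using $(1-q)/\alpha+q/b=1$ and $b\ge1$,
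\begin{align*}
\sum_k\frac{p_ks_ks_k^\top}{\gamma\ell_k(p)}
&=\frac{q(1-q)^2}{\alpha}vv^\top+\frac{1-q}{b}\big(q^2vv^\top+\Sigma\big)
=q(1-q)vv^\top+\frac{1-q}{b}\Sigma\\
&\preceq q(1-q)vv^\top+(1-q)\Sigma=\sum_kp_ks_ks_k^\top.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:agnostic}}

\begin{proof}
(1) \emph{A scalar inequality.}
Let $1/2\le q\le1-1/(2n)$, $w=\tau/(2(1-q))$ and $v=\tau/(2q)\le\tau<1$. We claim that
\begin{equation}\label{eq:tangent}
\Phi(u):=\Big(\frac uq\Big)^w+\Big(\frac{1-u}{1-q}\Big)^v\le2\qquad(0\le u\le1).
\end{equation}
We have $\Phi(q)=2$ and $\Phi'(q)=0$. If $w\le1$, the claim follows by concavity. If $w>1$, then $\Phi'(u)$ has the sign of the concave function
\[
\chi(u)=(w-1)\log\frac uq+(1-v)\log\frac{1-u}{1-q},
\]
which satisfies $\chi(q)=0$ and $\chi'(q)=(\tau-1)/(q(1-q))<0$. So $\Phi$ first decreases, then increases up to $q$, and then decreases. Its maximum is at $0$ or $q$, and $\Phi(0)=(1-q)^{-v}\le(2n)^\tau=2$.

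\medskip\noindent
(2) \emph{Existence of the pilot.}
Write $P=\tilde p(x,\Theta)$ and $\|g\|_t=(\int g^t\,d\Pi_i)^{1/t}$. Condition \eqref{eq:selfw} says that $r_k\ge\|P_k\|_{w_k(r)}$ for all $k$. By Jensen's inequality, $\sum_k\|P_k\|_\tau\le1$. If all these terms are at most $1/2$, increase them to a probability vector $r$ with entries at most $1/2$. Then $w_k(r)=\tau$, and \eqref{eq:selfw} holds.

Otherwise $\|P_j\|_\tau>1/2$ for some $j$. The continuous function $q\mapsto\|P_j\|_{\tau/(2(1-q))}-q$ is positive at $1/2$. It is nonpositive at $1-1/(2n)$, because $P_j\le1-1/(2n)$. Let $q$ be its smallest root, and define $w,v$ as in (1). Then $\int(P_j/q)^w\,d\Pi_i=1$, and integrating \eqref{eq:tangent} at $u=P_j$ gives $\|1-P_j\|_v\le1-q$. Since $v<1$, the reverse Minkowski inequality gives $\sum_{k\ne j}\|P_k\|_v\le1-q$. Set $r_j=q$, and scale the numbers $\|P_k\|_v$, $k\ne j$, up to total $1-q$ to obtain the other entries. As $\gamma\ge2$, we have $w_j(r)=w$ and $w_k(r)=v$ for $k\ne j$. So \eqref{eq:selfw} holds.

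\medskip\noindent
(3) \emph{Loss and subsample size.}
Write $r_i=r_i(x_i)$. By \eqref{eq:selfw} and telescoping,
\[
\int\prod_i\Big(\frac{\tilde p_{y_i}(x_i,\Theta)}{r_{i,y_i}}\Big)^{z_iw_{y_i}(r_i)}\Pi(d\Theta)\le1 .
\]
Apply \eqref{eq:jensen} and take expectations. All the probabilities involved are at least $1/(nK)$, and $z_iw_{y_i}(r_i)$ has mean $\tau/\gamma$ given the past. Hence
\[
\frac\tau\gamma\,\E\int\sum_i\log\frac{\tilde p_{y_i}(x_i,\Theta)}{r_{i,y_i}}\,Q(d\Theta)\le\KL(Q\|\Pi).
\]
Replacing $\tilde p$ by $p$ costs at most $-n\log(1-1/n)\le2$ in the cumulative loss, which proves the first bound. For $\gamma\ge2$, definition \eqref{eq:lus} gives $\ell_k(r)\le2(1-r_k)/\gamma\le(2/\gamma)\log(1/r_k)$. Summing over $i$ proves the second.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sgd}}

\begin{proof}
Consider projected gradient descent on a convex set of diameter $2A$, with nonincreasing step sizes $\eta_t$ and convex losses whose gradients have norm at most $G$. Its regret after $N$ steps is at most $2A^2/\eta_N+\frac12G^2\sum_{t\le N}\eta_t$ \cite{Z}. Our losses are convex with $G=\sqrt2$, and $\eta_t=A/\sqrt t$. Comparison with $\Theta^0$ therefore gives $\sum_i\lambda_i(r_i(x_i))\le4A\sqrt N$.

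Put $X=R/\gamma$, with $R$ as in the proof of Theorem~\ref{thm:main}. Steps (1) and (2) of that proof give $\kappa_0=2\sqrt X$ and
\[
X\le4A\sqrt{\E N}\le4A\sqrt{nB}+8A\sqrt X\le4A\sqrt{nB}+X/2+32A^2 .
\]
Thus $X\le8A\sqrt{nB}+64A^2$. The risk is at most $\gamma X/n$, and $\gamma B=4\,\E\,q(1-q)$, which gives the stated bound. If $nB/(1+A^2)\to\infty$, then $1+\kappa_0^2=o(nB)$, and \eqref{eq:size} with $\kappa_0$ gives $N/(nB)\xrightarrow{p}1$.
\end{proof}

\end{document}
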